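# Iterated Split VC Dimension and the Limits of Multi-Layer Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

Kozachinskiy et al. (2025) showed that a one-layer softmax Transformer with infinite precision must be large if the function it computes has large split VC dimension. We extend this theorem to causally masked Transformers with any number $L$ of layers. Weights, embeddings and intermediate vectors remain arbitrary real numbers. Each layer after the first may use average-hard attention, or softmax applied to rounded scores. We deduce a size lower bound of $n^{\Omega(1/L^2)}$, up to logarithmic factors, for three tasks: iterated function composition, directed reachability, and Match$_{L+2}$. For the first task, one more layer brings the size down to a constant. The bound is also new in finite precision, where it replaces the exponent $2^{-4L}$ of Chen, Peng and Wu by $\Omega(1/L^2)$. For polylogarithmic size, this raises the depth lower bound from $\Omega(\log\log n)$ to $\Omega(\sqrt{\log n/\log\log n})$. The case of unrounded softmax with infinite precision in every layer remains open.

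## 1 Introduction

**Can precision replace depth?** A Transformer that follows a chain of references naturally spends one layer on each reference. With unbounded precision, however, a single attention head can pack the entire input into one real number [8]. Later layers might unpack this number and skip the chain. We show that, for a broad class of masked Transformers, this does not save even one layer.

**Limitations of one layer.** Communication complexity gives lower bounds for one-layer softmax Transformers on Match3 [11] and function composition [10], provided that numbers have few bits. Kozachinskiy et al. [7] removed the assumption on precision. They defined the *split VC dimension* of a Boolean function $f$ and proved that every one-layer softmax Transformer computing $f$ has size $\textsf{split-VC}(f)^{\Omega(1)}$.

**Limitations of several layers.** Hahn [5] treated constant depth for heads that attend to a single position. His method does not extend to heads that average. Chen, Peng and Wu [2] proved that an $L$-layer masked Transformer with $H$ heads, dimension $d$ and $b$-bit numbers needs $Hdb>n^{2^{-4L}}$ for a sequential composition task. Their proof counts bits, and the bound becomes trivial at depth of order $\log\log n$.

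For infinite precision, Kozachinskiy, Opazo and Urrutia [6] obtained multi-layer lower bounds for recurrent networks, state-space models and masked linear attention. They listed the case of Transformers, even with masking, as open. Dooley et al. [3] then showed that a fixed multi-layer softmax Transformer has split VC dimension $O(n^6)$. Since $\textsf{split-VC}(f)\le n\log|\Sigma|$ over an alphabet $\Sigma$, this bound excludes no task over an alphabet of polynomial size. Over such alphabets, inexpressible functions have been obtained by counting [3] and by diagonalization [9].

**Our contributions.**

- **We extend the split VC theorem to every depth.** We define a measure $\textsf{split-VC}_L(f)$ that equals $\textsf{split-VC}(f)$ for $L=1$, and prove the following.

  ***Main Theorem.*** *Let $T$ be an $L$-layer masked Transformer over the real numbers, whose heads after the first layer use average-hard attention or softmax with rounded scores. If $T$ computes $f$ on inputs of length $n$, then*
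  $$\textsf{split-VC}_L(f)\le (2L\cdot size(T)\cdot\log n)^{O(1)}.$$

  The exponent is an absolute constant. For $L=1$ the factor $\log n$ disappears, and we recover the theorem of [7].

- **We obtain lower bounds for concrete tasks.** Iterated function composition, directed reachability and Match$_{L+2}$ require size $n^{\Omega(1/L^2)}/(2L\log n)$. To our knowledge, these are the first lower bounds against multi-layer average-hard attention with infinite precision for polynomial-time tasks over alphabets of polynomial size. They separate $L$ layers from $L+1$ layers.

- **We improve the finite-precision bound.** Our model contains finite-precision Transformers with softmax in all layers and arbitrary position-wise maps. For them, our depth lower bound is exponentially larger than that of [2].

The proof borrows its outline from [2]. The input is cut into blocks of decreasing length, and each layer is handled by restricting one block to a few values that the last tokens fail to distinguish. There are two new ingredients. First, real vectors can distinguish all values of a block, so we only force the *replies of earlier blocks* to coincide, and we count sign patterns to achieve this. Second, our pointers retain their whole history. This lets the tables grow much faster than the query, which gives the exponent $1/L^2$. Treating partial attention sums as real parameters comes from [7, 6]. Counting sign patterns layer by layer comes from Bartlett, Maiorov and Meir [1], and was applied to hard attention in [13].

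**Paper organization.** Section 2 defines the model. Section 3 introduces the measure, proves the main theorem and applies it. Section 4 separates consecutive depths, and Section 5 treats finite precision.

## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$, assume $n\ge2$, and take $\log$ to base 2. Signs take the three values $-,0,+$. The *density* of a subset of a finite set is the fraction of elements it contains.

A function $\mathbb R\to\mathbb R$ is *$p$-piecewise linear* if, after removing at most $2^p$ *breakpoints*, it is affine on each remaining interval. Its values at the breakpoints are arbitrary. It is a *$p$-step function* if it is constant on each of these intervals.

A masked *attention head* is given by matrices $W^q,W^k,W^v\in\mathbb R^{d\times d}$. On vectors $x_1,x_2,\ldots\in\mathbb R^d$ it outputs
$$a_i=\frac{\sum_{j\le i}\omega_{ij}v_j}{\sum_{j\le i}\omega_{ij}},\qquad q_i=W^qx_i,\quad k_j=W^kx_j,\quad v_j=W^vx_j .$$
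The usual factor $1/\sqrt d$ is absorbed into $W^q$. We consider three kinds of heads.

- *Standard attention* has $\omega_{ij}=e^{\langle q_i,k_j\rangle}$.
- *Rounded attention* has $\omega_{ij}=e^{\rho(\langle q_i,k_j\rangle)}$ for a $p$-step function $\rho$. Only the score is rounded.
- *Hard attention*, also called average-hard, has $\omega_{ij}=1$ if $j$ maximizes $\langle q_i,k_j\rangle$ among $j\le i$, and $\omega_{ij}=0$ otherwise. Nothing is rounded.

**Definition 2.1.** A *layer* consists of $H$ heads, a matrix $W_O\in\mathbb R^{d\times dH}$ and an MLP $\mathcal N\colon\mathbb R^d\to\mathbb R^d$. It maps
$$x_i\mapsto\mathcal N\big(x_i+W_O(a_i^{(1)};\dots;a_i^{(H)})\big).$$
The MLP has at most $P$ neurons. Each applies a $p$-piecewise linear activation, such as ReLU, to an affine combination of the inputs and earlier neurons. The outputs are affine combinations of the inputs and neurons.

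An *$L$-layer Transformer* $T$ is a composition of $L$ layers **in which standard heads occur only in the first layer**. Rounded and hard heads may occur anywhere. We set $size(T)=\max\{H,d,P,p\}$.

A word in $\Sigma^n$ is followed by an auxiliary token at position $n+1$. The initial vector $x_i^0$ is an arbitrary function of $i$ and the symbol at position $i$. We write $x_i^\tau$ for the vector at position $i$ after $\tau$ layers. The Transformer *computes* $f\colon\Sigma^n\to\{0,1\}$ if the first coordinate of $x_{n+1}^L$ is positive exactly when $f=1$.

All operations are exact, and no bound is placed on the magnitude or precision of any weight or vector. Every one-layer standard-attention Transformer of [7] fits this definition with $p=0$, because the auxiliary token sees all positions.

## 3 Limitations of Transformers via Iterated Split-VC Dimension

The split VC dimension of $f$ is at least $m$ when $f$ can encode a lookup in a table of $m$ bits, with the table on some positions and the index on the others. We replace this lookup by a chain of $L$ lookups.

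Given $L,m\ge1$, set
$$r=m^2,\qquad s=m^{3L-2},\qquad A_1=[s],\qquad A_{\ell+1}=A_\ell\times[s]\times[r].$$
Thus $|A_\ell|=s^\ell r^{\ell-1}$ and $|A_L|=m^{3L^2-2}$. The function $Ptr_{L,m}$ takes as arguments:

- a start $z_0\in[s]$;
- tables $z_\ell\colon A_\ell\to[s]$ for $1\le\ell<L$, and $z_L\colon A_L\to\{0,1\}$;
- a query $w=(w_2,\dots,w_L)\in[r]^{L-1}$.

Its value is $z_L(\pi_L)$, where the pointers $\pi_\ell\in A_\ell$ are
$$\pi_1=z_0,\qquad \pi_{\ell+1}=(\pi_\ell,\ z_\ell(\pi_\ell),\ w_{\ell+1}).$$

**Definition 3.1.** For $f\colon\Sigma^n\to\{0,1\}$, let $\textsf{split-VC}_L(f)$ be the largest $m$ with the following property, or 0 if there is none. There are a partition of $[n]$ into blocks $B_L,\dots,B_0,B_*$ and maps $e_L,\dots,e_0,e_*$ into words on the respective blocks, such that
$$f\big(e_L(z_L)\oplus\dots\oplus e_0(z_0)\oplus e_*(w)\big)=Ptr_{L,m}(z_L,\dots,z_0,w)$$
for all arguments. Here $\oplus$ merges words on disjoint sets of positions. For $L\ge2$ we also require that the blocks are consecutive intervals in the listed order, and that
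$$|B_0|,|B_*|\le m,\qquad |B_\ell|\le m|A_\ell|\quad(1\le\ell<L).$$

For $L=1$ the query is empty, so $B_*$ can be merged into $B_1$. The definition then says that the words $e_0(1),\dots,e_0(m)$ are shattered as the word on $B_1$ varies. Hence $\textsf{split-VC}_1$ is the split VC dimension of [7].

**Example.** For $L=m=2$ we have $A_1=[16]$ and $A_2=[16]\times[16]\times[4]$. If $z_0=5$, $z_1(5)=9$ and $w_2=3$, the value is $z_2(5,9,3)$. The token holding $z_1(5)$ knows two coordinates of this address, but masking hides the third from it. The token holding $w_2$ knows the third coordinate, but has to retrieve the other two.

### 3.1 Main Theorem

**Theorem 3.2.** *There is an absolute constant $c\ge1$ such that, whenever an $L$-layer Transformer $T$ computes $f\colon\Sigma^n\to\{0,1\}$,*
$$\textsf{split-VC}_L(f)\le(2L\cdot size(T)\cdot\log n)^c .$$
*For $L=1$ the factor $\log n$ can be omitted.*

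*Proof.* Put $S=size(T)$. We describe how a prefix influences later positions, prove two lemmas, and then run an induction over the layers.

**Replies.** Let $u$ be a nonempty prefix of the input. By masking, its keys and values in every layer depend only on $u$. For a fixed head, define the *reply* of $u$ to $q\in\mathbb R^d$ as the following triple $(\alpha,\lambda,\kappa)\in\mathbb R^{2d+1}$.

- For a standard or rounded head, let $\omega_j$ be the weight that $q$ gives to position $j$ of $u$. Put $\alpha=\sum_j\omega_jv_j$, $\lambda=\sum_j\omega_j$ and $\kappa=0$.
- For a hard head, let $J$ be the set of maximizers of $\langle q,k_j\rangle$ among the positions of $u$. Put $\alpha=\sum_{j\in J}v_j$, $\lambda=|J|$ and $\kappa=k_{\min J}$.

The reply to a later position $i$ is the reply to $q_i$. We will use the following property.

**(R)** *For a fixed prefix and a fixed rounded or hard head, the reply to $q$ is determined by the signs of at most $n^22^p$ affine functions of $q$.*

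For a rounded head these functions are $\langle q,k_j\rangle-\beta$, where $\beta$ is a breakpoint of $\rho$. For a hard head they are $\langle q,k_j-k_{j'}\rangle$.

**Counting behaviours.** Let $U$ be a finite family of prefixes of equal length, and let $Y$ be a nonempty family of words that complete them to length $n$. Let $I$ be the set of positions after the prefix, including $n+1$. Fix $I_*\subseteq I$ and $\ell\in[L]$. In layers $\tau<\ell$ we call all positions of $I$ *active*. In layer $\ell$ only the positions of $I_*$ are active.

We say that $\theta\colon U\to\mathbb R^K$ *lists the replies* if the following holds for every $y\in Y$, every head in a layer $\tau\le\ell$, and every position $i$ active in that layer. On input $uy$, the reply of $u$ to $i$ consists of coordinates of $\theta(u)$ whose indices do not depend on $u$.

**Lemma 3.3.** *Suppose that $\theta\colon U\to\mathbb R^K$ lists the replies. Let $G$ be a set of at most $LHn^22^p$ affine functions on $\mathbb R^d$. Then $U$ can be partitioned into at most*
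$$\exp\big(K\,(2LS\log n)^{c_0}\log(2|Y|)\big)$$
*classes, where $c_0$ is an absolute constant, so that the following holds. For all $y\in Y$, $g\in G$, $i\in I_*$ and $\tau\le\ell$, the sign of $g(x_i^\tau)$ on input $uy$ depends only on the class of $u$.*

*If $L=1$, $I_*=\{n+1\}$ and $|G|=1$, the factor $\log n$ can be omitted.*

*Proof.* We use Warren's bound [12] in the form of [4, Corollary 2.1]: $M\ge K$ real polynomials of degree at most $\Delta\ge 1$ in $K$ variables have at most $(8e\Delta M/K)^K$ sign patterns. For $M<K$ there are at most $3^K$ patterns, so $(8e\Delta M)^K$ is an upper bound in both cases.

We start with one class and refine it repeatedly by the signs of polynomials in $\theta(u)$. The polynomials may depend on the current class, and each refinement is made for all $y\in Y$ at once. We maintain this invariant after layer $\tau$:

> For each class and each $y$, the coordinates of $x_i^\tau$ at active positions $i$ are ratios of polynomials in $\theta(u)$ of degree at most $\tau(n+1)H$. They have a common denominator $Q$, which is positive on the class.

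It holds for $\tau=0$, since the initial vectors on $I$ depend only on $y$.

Consider layer $\tau\le\ell$. The invariant describes its input vectors at all positions of $I$. For every active $i$ and all $j,j'\in I$ with $j,j'\le i$, refine by the signs of:

- $\langle q_i,k_j\rangle-\beta$, for each rounded head and each of its breakpoints $\beta$;
- $\langle q_i,k_j-k_{j'}\rangle$ and $\langle q_i,k_j-\kappa\rangle$, for each hard head, where $\kappa$ comes from the reply to $i$.

After multiplication by $Q^2$, these are polynomials in $\theta(u)$. On each new class, the output of each head at $i$ has the form
$$\frac{\varepsilon\alpha+\sum_{j\in I,\,j\le i}c_jv_j}{\varepsilon\lambda+\sum_{j\in I,\,j\le i}c_j},\tag{1}$$
where $\alpha,\lambda$ come from the reply to $i$, and $\varepsilon\in\{0,1\}$ and $c_j\ge0$ do not depend on $u$. Indeed, for a rounded head, $\varepsilon=1$ and the signs fix the weights. For a hard head, the signs fix which positions of $I$ attain the maximum and whether the prefix attains it. A standard head lies in the first layer, so $\varepsilon=1$ and its weights within $I$ depend only on $y$.

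The denominator of (1) is positive and affine in $\theta(u)$. Multiplying $Q$ by these at most $(n+1)H$ denominators gives a new common denominator, with the required degree bounds.

Next we treat the neurons in order, at all active positions simultaneously. The input of a neuron is a polynomial divided by the common denominator. Refine by comparing it with each breakpoint. On each new class the activation agrees with an affine function, so the denominator and the degree bound are preserved. This restores the invariant.

Finally, refine by the signs of all $g(x_i^\tau)$ in the statement. There are at most $L(P+1)+1$ refinements in total. Each uses at most $|Y|\,2^p(2LSn)^{O(1)}$ polynomials per class, of degree at most $2L(n+1)H+1$. Multiplying the bounds on sign patterns and using $p\le S$ gives the claim.

In the special case, only position $n+1$ is active and its scores within $I$ are constants. The attention refinement then needs only one comparison per hard head and per $y$, between the best score in $I$ and the best score in the prefix. Every refinement therefore uses at most $|Y|S2^p$ polynomials of degree at most $H$, and $n$ does not appear. ∎

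The second lemma finds a few tables that together produce most pointers.

**Lemma 3.4.** *Let $0<\epsilon<1$, and let $F\subseteq[s]^A$ have density greater than $e^{-\epsilon|A|/8}$. There is a nonempty $Z\subseteq F$ with $|Z|\le2s/\epsilon$ such that $\{(a,z(a)):a\in A,\ z\in Z\}$ has density at least $1-\epsilon$ in $A\times[s]$.*

*Proof.* Build $Z$ greedily. Suppose that more than $\epsilon s|A|$ pairs are uncovered. For a uniformly random $z\in[s]^A$, the number of newly covered pairs is a sum of independent indicators with mean $\mu>\epsilon|A|$. By the Chernoff bound, it is at most $\mu/2$ with probability at most $e^{-\mu/8}$, which is less than the density of $F$. So some $z\in F$ covers at least $\epsilon|A|/2$ new pairs. This can happen at most $2s/\epsilon$ times. ∎

**The induction.** Let $m=\textsf{split-VC}_L(f)$, and fix blocks and encodings as in Definition 3.1. We identify arguments of $Ptr_{L,m}$ with their encodings, and put $I_*=B_*\cup\{n+1\}$.

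If $L=1$, we may assume that $B_*$ is empty and that $B_1$ precedes $B_0$. Indeed, permuting the first $n$ positions together with their embeddings does not change $x_{n+1}^1$. Only the special case of Lemma 3.3 is then used, so $\log n$ can be dropped everywhere below.

Suppose that $m>(2LS\log n)^c$. If $c$ is a sufficiently large absolute constant, then
$$m/\log m\ \ge\ 10^5L^5S^2(2LS\log n)^{c_0}.\tag{2}$$

For $\ell=1,\dots,L$ we construct a set $U_\ell$ of prefixes $(z_L,\dots,z_\ell)$ and a nonempty set $Z_{\ell-1}$ of at most $4Ls$ values of $z_{\ell-1}$. Write
$$Y_\ell=Z_{\ell-1}\times\dots\times Z_0\times[r]^{L-1}$$
for the corresponding family of suffixes. We require three properties.

- **(a)** $U_\ell$ has density at least $e^{-|A_\ell|/m}$ among all tuples $(z_L,\dots,z_\ell)$.
- **(b)** The set $D_\ell$ of values that $\pi_\ell$ takes on $Y_\ell$ has density at least $1-\frac{\ell-1}{2L}$ in $A_\ell$.
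- **(c)** For $u\in U_\ell$ and $y\in Y_\ell$, the replies of $u$ to $I_*$ in layers $1,\dots,\ell$ do not change when the component $z_{\ell-1}$ of $y$ varies in $Z_{\ell-1}$.

For $\ell=1$, let $Z_0=[s]$ and let $U_1$ contain all tuples. Properties (a) and (b) are immediate. Property (c) holds because the initial vectors on $I_*$ depend only on $w$.

**Few replies are needed.** Assume (a)–(c) for $\ell$. We count the real numbers needed to list the replies of $u\in U_\ell$ for the family $Y_\ell$. Fix one head in one layer.

By (c), the reply to a position of $I_*$ is determined by $u$ and $(z_{\ell-2},\dots,z_0,w)$. The number of such replies to be listed is at most
$$|I_*|(4Ls)^{\ell-1}r^{L-1}=|A_\ell|\cdot\frac{|I_*|}{m^L}\Big(\frac{4L}{r}\Big)^{\ell-1}\le\frac{2|A_\ell|}{m}.$$
Here we used $|I_*|=1$ for $L=1$, and $|I_*|\le m+1$ otherwise.

Other positions need replies only if $\ell\ge2$. By masking, the reply to a position of $B_j$ is determined by $u$ and $(z_{\ell-1},\dots,z_j)$. Since $|A_\ell|=|A_j|(sr)^{\ell-j}$ and $4L/r\le1/2$, the number of these replies is at most
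$$ms(4Ls)^{\ell-1}+\sum_{j=1}^{\ell-1}m|A_j|(4Ls)^{\ell-j}\ \le\ 3m|A_\ell|\cdot\frac{4L}{r}=\frac{12L|A_\ell|}{m}.$$

There are at most $LH$ heads, and a reply has $2d+1$ coordinates. So the replies can be listed with
$$K\le42L^2S^2|A_\ell|/m .$$
Also $\log(2|Y_\ell|)\le7L^2\log m$. By (2), Lemma 3.3 applied to $Y_\ell$ and any subset of $U_\ell$ gives at most
$$e^{|A_\ell|/(100L)}\tag{3}$$
classes.

**From $\ell$ to $\ell+1$.** Let $\ell<L$ and $\delta=e^{-|A_\ell|/m}$. Call $u'=(z_L,\dots,z_{\ell+1})$ *good* if the set of $z_\ell$ with $(u',z_\ell)\in U_\ell$ has density at least $\delta/2$. By (a), the good tuples have density at least $\delta/2$.

Fix a good $u'$. Take the affine functions given by (R) for the prefix $u'$ and all heads in layers $2,\dots,\ell+1$. Compose each with the matrix $W^q$ of its head, and call the resulting set $G$. By masking, $G$ does not depend on $z_\ell$.

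Apply Lemma 3.3 to $G$ and the prefixes $(u',z_\ell)\in U_\ell$. By (3), the largest class gives a set $F(u')$ of tables $z_\ell$ of density at least
$$\tfrac12\,e^{-|A_\ell|/m-|A_\ell|/(100L)}>e^{-|A_\ell|/(16L)},$$
where we used $|A_\ell|\ge m\ge100L$. Lemma 3.4 with $\epsilon=1/(2L)$ gives a set $Z(u')\subseteq F(u')$ of at most $4Ls$ tables.

There are at most $s^{4Ls|A_\ell|}$ possibilities for $Z(u')$. Let $Z_\ell$ be the most frequent one, and let $U_{\ell+1}$ consist of the good $u'$ with $Z(u')=Z_\ell$. We check the three properties.

*Property (a).* By (2), $6L\ln s\le18L^2\ln m\le m$. So the density of $U_{\ell+1}$ is at least
$$\tfrac\delta2\,s^{-4Ls|A_\ell|}\ \ge\ e^{-6Ls|A_\ell|\ln s}\ \ge\ e^{-ms|A_\ell|}=e^{-|A_{\ell+1}|/m}.$$

*Property (b).* The pointer $\pi_\ell$ depends on neither $z_\ell$ nor $w_{\ell+1}$. Hence
$$D_{\ell+1}=\{(a,z(a),j):a\in D_\ell,\ z\in Z_\ell,\ j\in[r]\}.$$
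This set misses at most a fraction $\frac{\ell-1}{2L}+\frac1{2L}$ of $A_{\ell+1}$.

*Property (c).* Fix $u'\in U_{\ell+1}$ and $y\in Y_\ell$, and let $z_\ell$ vary in $Z_\ell\subseteq F(u')$. The vectors $x_i^\tau$ with $i\in I_*$ and $\tau\le\ell$ may change, but the signs of the functions in $G$ on them do not. By (R), the replies of $u'$ to $I_*$ in layers $2,\dots,\ell+1$ stay the same. In the first layer these replies depend only on $u'$ and $w$.

**The contradiction.** Apply Lemma 3.3 to $U_L$ and $Y_L$, with $G$ consisting of the first coordinate function. By (a) and (3), some class of tables $z_L$ has density at least
$$e^{-|A_L|/m-|A_L|/(100L)}>2^{-|A_L|/2}.$$
For each $y\in Y_L$, all tables in this class give the same output. Since $T$ computes $f$, they agree on $D_L$. By (b), $|D_L|\ge|A_L|/2$, so the class has density at most $2^{-|A_L|/2}$. This contradiction proves the theorem. ∎

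**Remark 3.5.** For hard attention with ReLU networks we can take $p=0$, so the theorem involves no precision parameter. If general step activations are allowed, $p$ has to count towards the size. A uniform head can map all inputs to distinct real numbers, and one activation with $|\Sigma|^n$ breakpoints then computes any function.

### 3.2 Applications to three concrete tasks

Throughout this subsection $L\ge2$. With $c$ from Theorem 3.2, put
$$\Phi(n,L)=\frac{n^{1/(6cL^2)}}{2L\log n}.$$
If $\textsf{split-VC}_L(f)\ge n^{1/(6L^2)}$, then every $L$-layer Transformer computing $f$ has size at least $\Phi(n,L)$.

#### 3.2.1 Iterated function composition

The input of $Comp[N,r,k]$ describes functions $g_1,\dots,g_r\colon[N]\to[N]$, with $g_j(a)$ at position $(a-1)r+j$. These values are followed by $x\in[N]$ and $j_1,\dots,j_k\in[r]$, so $n=Nr+k+1$. The output is 1 exactly when
$$g_{j_k}(\cdots g_{j_1}(x)\cdots)=1 .$$

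**Theorem 3.6.** *For $m\ge L$, every $L$-layer Transformer computing $Comp[m^{3L^2},m^2,L]$ has size at least $\Phi(n,L)$.*

*Proof.* Since $n\le m^{4L^2}$, it suffices to embed $Ptr_{L,m}$. Put $E_1=[s/r]$ and $E_{\ell+1}=A_\ell\times[s]$. After identifying $A_1$ with $E_1\times[r]$, we have $A_\ell=E_\ell\times[r]$ for every $\ell$.

Identify the last elements of $[N]$ with $E_L,\dots,E_1$, in this order. The elements 1 and 2 stay free, because $2+2|A_L|\le N$. For $e\in E_\ell$, set
$$g_j(e)=\begin{cases}\big((e,j),\,z_\ell(e,j)\big)\in E_{\ell+1}&\text{if }\ell<L,\\ 2-z_L(e,j)&\text{if }\ell=L.\end{cases}$$
Set all other values to 1. Finally, let $(x,j_1)=z_0$ and $j_\ell=w_\ell$ for $\ell\ge2$.

The $\ell$-th function application reads the entry indexed by $\pi_\ell$, so the output is $z_L(\pi_L)$. For $1\le\ell<L$, let $B_\ell$ hold the values of the functions on $E_\ell$, and let $B_L$ contain all positions before $B_{L-1}$. Let $B_0$ hold $x,j_1$, and let $B_*$ hold $j_2,\dots,j_L$. Then $|B_\ell|=|A_\ell|$ for $1\le\ell<L$, $|B_0|=2$ and $|B_*|=L-1$, as Definition 3.1 permits. ∎

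#### 3.2.2 Directed reachability

The input of $Reach_n$ consists of $n$ pairs from $[n]^2$. The first $n-1$ pairs are the edges of a directed graph, with repetitions allowed. The last pair gives a source and a target. The output is 1 exactly when there is a path from the source to the target. This task does not depend on $L$.

**Theorem 3.7.** *Every $L$-layer Transformer computing $Reach_n$ has size at least $\Phi(n,L)$. In particular, size $(\log n)^{O(1)}$ requires $\Omega(\sqrt{\log n/\log\log n})$ layers.*

*Proof.* Let $m=\lfloor n^{1/(3L^2)}\rfloor$. If $m<2$, then $\Phi(n,L)<1$ and the size bound is trivial. Otherwise $m\ge n^{1/(6L^2)}$, and we embed $Ptr_{L,m}$. The vertices form disjoint levels
$$X_0=\{o\},\quad X_1=A_1,\quad X_\ell=A_{\ell-1}\times[s]\ \ (2\le\ell\le L),\quad X_{L+1}=[r]^{L-1}\cup\{\bot\}.$$
For $a\in A_\ell$, let $\bar a\in X_\ell$ be $a$ itself if $\ell=1$, and $a$ without its last coordinate otherwise. For $a\in A_L$, let $w(a)$ be the tuple of its $L-1$ query coordinates. Fill the blocks as follows.

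- For each $a\in A_L$, the block $B_L$ has the edge $\bar a\to w(a)$ if $z_L(a)=1$, and $\bar a\to\bot$ otherwise.
- For $1\le\ell<L$ and each $a\in A_\ell$, the block $B_\ell$ has the edge $\bar a\to(a,z_\ell(a))$.
- The block $B_0$ has the edge $o\to z_0$.
- The block $B_*$ has the pair $(o,w)$.

This uses at most $4|A_L|\le n$ vertices and at most $2|A_L|+2\le n$ tokens. We pad $B_L$ with copies of its first edge.

A path from $o$ to the last level chooses one element of $[r]$ at each of the levels $2,\dots,L$. If the choices form $w'$, the path ends at $w'$ when $Ptr_{L,m}(z_L,\dots,z_0,w')=1$, and at $\bot$ otherwise. Hence $w$ is reachable exactly when $Ptr_{L,m}(z_L,\dots,z_0,w)=1$.

For the last claim we may assume $L\le\log n$. Then $\Phi(n,L)\le(\log n)^{O(1)}$ gives $(\log n)/L^2=O(\log\log n)$. ∎

#### 3.2.3 The Match$_k$ task

The input of Match$_k[n,M]$ is $\nu_1,\dots,\nu_n\in\mathbb Z_M$. The output is 1 exactly when there are $i_1,\dots,i_{k-1}\in[n]$ with
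$$\nu_n+\nu_{i_1}+\dots+\nu_{i_{k-1}}\equiv0\pmod M.$$
For $k=3$, this is the last output of the Match3 task studied in [11, 7].

**Theorem 3.8.** *Let $t=(L+3)n$. Every $L$-layer Transformer computing Match$_{L+2}[n,t^{L+2}]$ has size at least $\Phi(n,L)$.*

*Proof.* We apply a standard digit encoding to the instances from Theorem 3.7, with vertices numbered in $[n]$. Replace an edge $a\to a'$ from $X_\ell$ to $X_{\ell+1}$ by $a't^{\ell+1}-at^\ell$. Replace the last pair $(o,w)$ by $o-wt^{L+1}$.

A sum of $L+2$ such numbers has the form $\sum_{\ell=0}^{L+1}c_\ell t^\ell$ with $|c_\ell|<t$. It vanishes modulo $t^{L+2}$ exactly when every $c_\ell$ is zero. The edges of a path from $o$ to $w$, together with $\nu_n$, give such a sum.

Conversely, consider a vanishing sum that contains $\nu_n$. The positive contribution of $\nu_n$ to $c_0$ forces an edge leaving $X_0$. That edge contributes positively to $c_1$ and forces an edge leaving $X_1$, and so on up to $X_L$. These edges account for all $L+1$ remaining summands. The equations $c_\ell=0$ now say that they form a path from $o$ to $w$. So the same blocks embed $Ptr_{L,m}$ in this task. ∎

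## 4 Disentangling $L$ layers from $L+1$ layers

The number of layers in Theorem 3.6 is the largest possible. We use the standard way of selecting a position by a quadratic score, which also appears in [7].

**Theorem 4.1.** *$Comp[N,r,L]$ is computed by an $(L+1)$-layer hard-attention Transformer whose size is an absolute constant.*

*Proof.* Embed the symbol $\sigma$ at position $i$ as $(1,i,i^2,\sigma,0,0,0)$, with $\sigma=0$ for the auxiliary token. The query $(2t,-1)$ and the keys $(j,j^2)$ give the scores $t^2-(j-t)^2$. So a hard head at the auxiliary token can read the symbol at any position $t$ that is an affine function of that token's vector.

In each of the first $L$ layers, two heads write symbols $a$ and $j$ into coordinates 6 and 7. An affine MLP then stores $(a-1)r+j$ in coordinate 5, clears coordinates 6 and 7, and preserves the first four coordinates.

The first layer reads $x$ and $j_1$ from their fixed positions. Layer $\tau$, for $2\le\tau\le L$, reads $a$ from the position stored in coordinate 5 and reads $j_\tau$ from its fixed position. By induction, after layer $\tau$ coordinate 5 points to the entry holding $g_{j_\tau}(\cdots g_{j_1}(x)\cdots)$. Layer $L+1$ reads the final value $a$ and outputs $3/2-a$. ∎

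Thus, for every fixed $L\ge2$, removing one layer can raise the size of a masked hard-attention Transformer from $O(1)$ to $n^{\Omega(1)}$, whatever precision it uses.

## 5 Finite precision with softmax in every layer

We now compare our bounds with [2]. By a *$b$-bit decoder* we mean a masked architecture with standard heads in all layers and the following conventions. All coordinates of token vectors lie in a fixed set of $2^b$ numbers. The combined attention output is rounded coordinatewise to the nearest such number. The next token vector is an *arbitrary* function of the old vector and this rounded output.

**Theorem 5.1.** *If a $b$-bit decoder with $L\ge2$ layers, $H$ heads and dimension $d$ solves one of the tasks in Theorems 3.6–3.8, then $3Hdb\ge\Phi(n,L)$.*

*Proof.* We simulate the decoder by a Transformer from Definition 2.1 with dimension $2d$ and $p=2db$.

The scores of a head take at most $2^{2db}$ values. Some $p$-step function is the identity on these values, so every head can be viewed as a rounded head.

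Keep the token vector in the first $d$ coordinates, and let attention write into the other $d$. In the MLP, $2d$ neurons with step activations replace each coordinate by the index in $\{0,\dots,2^b-1\}$ of its rounded value. An affine combination packs these indices into one integer below $2^{2db}$. Each coordinate of the next token vector is a $p$-step function of this integer, so $d$ more neurons compute that vector. The other $d$ outputs are set to zero.

The resulting Transformer has size at most $\max\{H,3d,2db\}\le3Hdb$. ∎

In particular, decoders with $Hdb=(\log n)^{O(1)}$ need $\Omega(\sqrt{\log n/\log\log n})$ layers for directed reachability.

## 6 Future directions and limitations

Theorem 3.2 does not cover unrounded softmax on real vectors after the first layer. Such a head violates property (R), and its weights are not locally constant as Lemma 3.3 requires. Whether the theorem holds for these heads is the main question left open. Our infinite-precision model, like that of [7], also omits layer normalization.

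Masking is essential to our count of replies. Lower bounds of this strength for all constant depths without masking would imply new circuit lower bounds [2, Appendix B].

Finally, we do not know the best dependence on $L$. Improving the exponent from $1/L^2$ to $1/L$ would give a depth lower bound of $\Omega(\log n/\log\log n)$ at polylogarithmic size.

## References

[1] P. Bartlett, V. Maiorov, R. Meir. Almost linear VC-dimension bounds for piecewise polynomial networks. *Neural Computation* 10, 1998.

[2] L. Chen, B. Peng, H. Wu. Theoretical limitations of multi-layer Transformer. *FOCS*, 2025. arXiv:2412.02975.

[3] G. Dooley, A. Yang, Y. J. Zhu, D. Chiang, P. Cholak, A. Pillay. VC dimension and expressivity of real-valued Transformers. arXiv:2609.31999, 2026.

[4] P. Goldberg, M. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning* 18, 1995.

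[5] M. Hahn. Theoretical limitations of self-attention in neural sequence models. *TACL* 8, 2020.

[6] A. Kozachinskiy, V. Opazo, F. Urrutia. Indexing: the beginning and the end. arXiv:2607.22361, 2026.

[7] A. Kozachinskiy, F. Urrutia, H. Jimenez, T. Steifer, G. Pizarro, M. Fuentes, F. Meza, C. B. Calderon, C. Rojas. Strassen attention, split VC dimension and compositionality in Transformers. *NeurIPS*, 2025. arXiv:2501.19215.

[8] W. Merrill, A. Sabharwal, N. A. Smith. Saturated Transformers are constant-depth threshold circuits. *TACL* 10, 2022.

[9] H. Pasten, A. Kozachinskiy, C. Rojas. Computable functions not realized by Transformers without CoT. arXiv:2612.19070, 2026.

[10] B. Peng, S. Narayanan, C. Papadimitriou. On limitations of the Transformer architecture. *COLM*, 2024.

[11] C. Sanford, D. Hsu, M. Telgarsky. Representational strengths and limitations of Transformers. *NeurIPS*, 2023.

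[12] H. Warren. Lower bounds for approximation by nonlinear manifolds. *Transactions of the AMS* 133, 1968.

[13] C. Yang, N. Srebro, Z. Li. Tight sample complexity of Transformers. arXiv:2606.09731, 2026.
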